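# Multivariate normal probabilities in subcubic time

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a nondegenerate normal density in $n$ variables, restricted to an orthant, a shifted orthant or a box. We show how to draw a sample from it, to within total variation distance $\varepsilon$, in $O^*(n^{2.5})$ expected operations. We also show how to estimate the probability of the region to relative error $\varepsilon$, by a randomized algorithm, in $O^*(n^{2.69}/\varepsilon^2)$ operations. The condition number and the size and position of the region enter only through a logarithm. No warm start or prior rounding is assumed.

The same bounds, with $m$ in place of $n$, hold for uniform sampling and for the volume of a polytope given by $m$ inequalities and an interior point. There the centrality of that point enters through a logarithm. We count unit-cost operations on real numbers and use fast matrix multiplication; with ordinary multiplication both exponents become 3. The earlier bounds known to us for the integration problems are of order $n^4$ or more.

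## 1 Introduction

Evaluating the distribution function of a normal vector means integrating its density over a shifted orthant. The answer is often exponentially small in the dimension, so one asks for small relative error. The companion problem is to sample the vector conditioned on the orthant.

Kannan and Li [13] treated both problems for the positive orthant, using a Metropolis walk, a penalty function and a diameter-free isoperimetric inequality. At fixed accuracy their integration takes $O^*(\Lambda^4n^4)$ steps, where $\Lambda$ is the condition number. They asked for fewer steps and for a treatment of shifted orthants.

General methods for log-concave functions later covered shifts and removed the polynomial dependence on $\Lambda$ [21]. Cousins and Vempala [11] compute the standard normal measure of a convex set containing the unit ball with $O^*(n^3/\varepsilon^2)$ membership queries. The rounding algorithm of Liu, Peng, Stepin and Tang [20] gives the same bound for the volume of any convex body. For a suitably rounded target, a first sample takes $O^*(n^{2.5})$ queries [15].

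These bounds count queries. A query against $m$ inequalities costs $mn$ operations, or about $m$ when the work can be amortized [23]. Even at $n$ operations per query, the integral costs $n^4$ and the sample costs $n^{3.5}$. The volume algorithms designed for explicit polytopes [12], [18] also take more than $n^4$ operations with current matrix multiplication. The sampler of [20] uses reflections, as ours does, and might be made cubic for explicit constraints. We know of no earlier subcubic bound.

**The problem.** The input consists of the following.

- A bounded polytope $P=\{x\in\mathbf R^n:s_i(x)\ge0,\ 1\le i\le m\}$. The slacks $s_i$ are affine, and their nonzero gradients $a_i$ are the rows of $A$.
- A convex quadratic $q$, whose Hessian $Q$ comes with a factorization $Q=RR^T$, where $R$ is $n\times n$.
- An interior point $x_0$ and a number $\Gamma\ge2$ such that $s_i(x)\le\Gamma s_i(x_0)$ and $|q(x)-q(x_0)|\le\Gamma$ on $P$.

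Let $Z_*=\int_Pe^{-q}$, and let $\nu_*$ have density $e^{-q}/Z_*$ on $P$. For $q=0$, these are the volume and the uniform distribution.

Fix $\omega\in(2,3]$ such that $m\times m$ matrices can be multiplied in $O(m^\omega)$ operations. Inverses, determinants and triangular factorizations then cost the same [5]. One may take $\omega=2.372$ [1]. We sample from $\nu_*$ in
$$O^*\big((m^{5/2}+m^\omega)\log\Gamma\big)$$
expected operations (Theorem 5.1). With a further
$$O^*\big(m^{(3+\omega)/2}/\varepsilon^2\big)$$
operations we estimate $Z_*$ (Theorem 6.2). Orthants and boxes reduce to $m=2n$.

**The method.** Our walk is a billiard in a harmonic potential. It mixes in polylogarithmically many steps for every polytope, so its cost is governed by the number of reflections.

To keep that number small we add a quadratic penalty of strength $\alpha$ to each slack, scaled by the mean of that slack. For $\alpha\le1$, a sample then costs about $m^2/\sqrt\alpha$ operations. Halving $\alpha$ takes about $\sqrt{\alpha m}$ intermediate distributions. The product is $m^{5/2}$ at every strength. The means move as $\alpha$ decreases, and the central point is that they can be tracked from polylogarithmically many samples per step. No covariance matrix is estimated.

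Integration needs about $m/\varepsilon^2$ samples. During a short time interval, each trajectory meets only nearby facets. Its effect on the other facets is postponed and computed for many trajectories at once by matrix multiplication.

**Sources of ideas.** The billiard is that of Pakman and Paninski [27], and the use of a Gram matrix to speed up reflections is from [7]. Differentiating a Wasserstein distance along a kinetic flow to obtain entropy decay follows Lu [22]. Conditioning on noisy observations is as in [8], [16]. Cooling with barrier functions appears in [14], [18]. The potential that tracks the means and the lazy matrix updates are adapted from linear programming [9], [17], [19], [29]. The exponent $(3+\omega)/2$ comes from the same kind of balance as in [24].

**Conventions.** Real arithmetic, comparisons, elementary functions, and uniform or normal random numbers have unit cost. Let $0<\varepsilon<1/2$ and $L=\lceil C_0\log(m/\varepsilon)\rceil$, where $C_0$ is a sufficiently large absolute constant. The letter $C$ denotes absolute constants independent of $C_0$. From here on $O^*$ hides only powers of $L$.

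A quantity is *negligible* if it is at most $(mL/\varepsilon)^Ce^{-L}$. We add up only polynomially many such quantities, so their total is below $\varepsilon/100$.

## 2 Isoperimetric and Surface Inequalities

Let $\nu$ have density proportional to $e^{-V}$ on $P$, where $V$ is quadratic with Hessian $M\succ0$. Write $|x|_M^2=x^TMx$. Let $H(\mu|\nu)$ be relative entropy, and let $\operatorname{dist}_M(\mu,\nu)^2$ be the minimum of $E|X-Z|_M^2$ over couplings of $\mu$ and $\nu$. We omit the subscript when it is $I$.

We use two functional counterparts of the isoperimetric inequality of [13]. They are the inequalities of Brascamp–Lieb and Talagrand [3], [4], [28], which also hold with $\mathbf R^n$ in place of $P$:
$$\operatorname{Var}_\nu f\le E_\nu|\nabla f|_{M^{-1}}^2,\tag{1}$$
$$\operatorname{dist}_M(\mu,\nu)^2\le2H(\mu|\nu).\tag{2}$$

If $Y\ge0$ has a log-concave density, then [2, Chapter 2]
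$$\Pr(Y\le t)\le t/EY,\qquad EY^k\le k!\,(EY)^k.\tag{3}$$
This applies to every slack under $\nu$. If $F$ is a polynomial of degree at most two, then under any log-concave law [6]
$$\|F\|_p\le Cp^2\|F\|_1\qquad(p\ge1).\tag{4}$$
Finally, let $T$ be linear and let $\zeta$ be standard normal, independent of $(X,Z)$. Convexity of relative entropy gives
$$H\big(\operatorname{law}(TX+\zeta)\,\big|\,\operatorname{law}(TZ+\zeta)\big)\le\tfrac12E|T(X-Z)|^2.\tag{5}$$

The next lemma bounds the surface of $P$ and the number of facets near a typical boundary point. An integral over $\partial P$ against $d\nu$ means surface measure weighted by the density of $\nu$.

**Lemma 2.1** *Suppose $|a_i|=1$ and $E_\nu s_i\ge\rho$ for all $i$. For $0<\delta\le\rho$, let $N_\delta(x)=\#\{i:s_i(x)\le\delta\}$. Then*
$$\int_{\partial P}d\nu\le\frac{2n}\rho,\qquad\int_{\partial P}N_\delta\,d\nu\le\frac m\rho\Big(\frac{4n\delta}\rho+2\Big).$$

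**Proof.** Let $x^*$ minimize $V$ on $P$, and let $\bar x$ be the mean of $\nu$. The divergence theorem for $(x-x^*)e^{-V}$ gives $E\,\nabla V\cdot(x-x^*)\le n$. By convexity, $V(\bar x)\le EV\le V(x^*)+n$. Hence $\nabla V(x)\cdot(x-\bar x)\ge V(x)-V(\bar x)\ge-n$ on $P$.

Every facet is at distance at least $\rho$ from $\bar x$. For Lipschitz $\chi\ge0$, the divergence theorem for $\chi(x)(x-\bar x)e^{-V}$ therefore gives
$$\rho\int_{\partial P}\chi\,d\nu\le2n\,E\chi+E\,\nabla\chi\cdot(x-\bar x).$$
Taking $\chi=1$ proves the first bound.

For the second, let $\chi$ be the function of $s_i$ that is 1 up to $\delta$, is 0 beyond $2\delta$, and is linear between. Since $\delta\le Es_i$, the right side is at most $(2n+Es_i/\delta)\Pr(s_i\le2\delta)$. By (3) this is at most $4n\delta/\rho+2$. Sum over $i$. ∎

## 3 Rapid Mixing

### 3.1 The billiard

Suppose first that $V(x)=\kappa|x-c|^2/2$. Let $\mathcal N$ be the standard normal law. A particle obeys $\ddot x=-\kappa(x-c)$ inside $P$ and is reflected specularly at the facets.

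The usual construction of a billiard flow [10, Chapter 6] applies. The map from one reflection to the next preserves the finite flux measure, which is $\nu\otimes\mathcal N$ on the boundary weighted by the normal speed. Trajectories that graze a facet or meet a lower-dimensional face form a null set. By Poincaré recurrence, so do those whose reflections accumulate in finite time. Thus the flow is defined almost everywhere for all times, is invertible, and preserves $\nu\otimes\mathcal N$. In the stationary flow, for $\chi\ge0$,
$$E\sum_{\text{reflections in }[0,T]}\chi(x)=\frac T{\sqrt{2\pi}}\int_{\partial P}\chi\,d\nu.\tag{6}$$

A *billiard step* draws a velocity from $\mathcal N$ and follows the flow for a time uniform in $[0,\pi/\sqrt{2\kappa}]$.

**Lemma 3.1** *If $H(\mu|\nu)<\infty$ and a billiard step takes $\mu$ to $\mu'$, then*
$$H(\mu'|\nu)\le H(\mu|\nu)-\frac\kappa{2\pi}\operatorname{dist}(\mu,\nu)^2.$$

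**Proof.** Rescale space and time so that $\kappa=1$, and put $T=\pi/\sqrt2$. Let $X_t$, $t\in\mathbf R$, be the trajectory started from $\mu\otimes\mathcal N$. Invariance and the chain rule give
$$H(\mu|\nu)=H(\operatorname{law}X_t\,|\,\nu)+k(t),\qquad k(t)=E\,H\big(\operatorname{law}(\dot X_t|X_t)\,\big|\,\mathcal N\big).$$
Let $w(t)=\operatorname{dist}(\operatorname{law}X_t,\nu)^2$, a continuous function.

Fix $t$. Choose $Z_0\sim\nu$ with $E|X_t-Z_0|^2=w(t)$, conditionally independent of $\dot X_t$ given $X_t$. By (2) we can choose $\dot Z_0$, standard normal given $(X_t,Z_0)$, with $E|\dot X_t-\dot Z_0|^2\le2k(t)$. The trajectory $Z_r$ started from $(Z_0,\dot Z_0)$ is stationary.

Put $f(r)=|X_{t+r}-Z_r|^2$. Between reflections,
$$f''=2|\dot X_{t+r}-\dot Z_r|^2-2f.$$
A reflection adds a positive multiple of an inward normal to the velocity of one particle. The other particle is on the inner side of that facet, so the jump of $f'$ is nonpositive. Also $w(t+r)\le Ef(r)$, with equality at $r=0$. Therefore
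$$\frac{w(t+h)-2w(t)+w(t-h)}{h^2}\le\int_{-h}^h\frac{h-|r|}{h^2}\,E\big[2|\dot X_{t+r}-\dot Z_r|^2-2f(r)\big]\,dr.$$

Energy is conserved and $P$ is bounded, so the right side is bounded uniformly in $t$ and $h$. Both particles are almost surely interior at $r=0$. By dominated convergence, the right side has limit at most $4k(t)-2w(t)$ as $h\to0$.

Let $\theta(t)=\sin(\sqrt2t)$ on $[0,T]$, and let $\theta=0$ elsewhere. As a distribution, $\theta''=-2\theta+\sqrt2(\delta_0+\delta_T)$. Multiply the last display by $\theta$, integrate, and move the second difference onto $\theta$. By Fatou's lemma, after cancelling $-2\int\theta w$,
$$\sqrt2\,(w(0)+w(T))\le4\int_0^Tk(t)\,dt.$$
So the average of $k$ on $[0,T]$ is at least $w(0)/(2\pi)$. Convexity of relative entropy finishes the proof. ∎

### 3.2 The chain

Our Hessians will have the form $M=Q+A^TDA$, with $D$ positive and diagonal. We shall know the inverse only of a nearby matrix
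$$\tilde M=Q+A^T\tilde DA,\qquad D\preceq\tilde D\preceq\tfrac32D,\tag{7}$$
with $\tilde D$ diagonal. For the analysis, take coordinates in which $\tilde M=I$. Put $B=(\tilde D-D)^{1/2}A$, so that $B^TB=I-M\preceq M/2$.

For $0\le l\le8L$, form the observation
$$Y_l=\Big(Bx+\zeta,\ (2^{i/2}x+\zeta_i)_{0\le i<l}\Big)$$
with independent standard normal noises. The conditional law $\nu(\cdot|Y_l)$ is the restriction to $P$ of the normal law with covariance $2^{-l}I$ and centre
$$c=x+2^{-l}\Big(-\nabla V(x)+B^T\zeta+\sum_{i<l}2^{i/2}\zeta_i\Big).\tag{8}$$

A *move of scale* $l<8L$ draws $Y_l$ and makes one billiard step for $\nu(\cdot|Y_l)$. A move of scale $8L$ draws $Y_{8L}$ and then a fresh point from $\nu(\cdot|Y_{8L})$. Every move preserves $\nu$. One step of the chain is a move whose scale is uniform in $\{0,\dots,8L\}$.

**Theorem 3.2** *One step of the chain multiplies $H(\mu|\nu)$ by at most $1-\frac1{2\pi(8L+1)}$.*

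**Proof.** Let $H=H(\mu|\nu)<\infty$. Let $H_l$ be the relative entropy between the laws of $Y_l$ under $\mu$ and under $\nu$. The chain rule and (5) give
$$H_{l+1}-H_l\le\frac{2^l}2\,E_\mu\operatorname{dist}\big(\mu(\cdot|Y_l),\nu(\cdot|Y_l)\big)^2.$$
The pair $(x,Y_l)$ has relative entropy $H$. Apply Lemma 3.1 conditionally on $Y_l$, and then discard $Y_l$. This shows that a move of scale $l<8L$ lowers the entropy by at least $(H_{l+1}-H_l)/\pi$. A move of scale $8L$ lowers it by at least $H-H_{8L}$.

These decreases sum to at least $(H-H_0)/\pi$. By (5) and (2), $H_0\le\frac14\operatorname{dist}_M(\mu,\nu)^2\le H/2$. Average over the scales and use convexity. ∎

### 3.3 The cost of a sample

Say that $\nu$ is *$\rho$-round* if $E_\nu s_i\ge\rho|a_i|_{\tilde M^{-1}}$ for every $i$. A *call* from a point $X$ is one move of scale $8L$ followed by $L^3$ steps of the chain. We implement each move of scale $8L$ by one draw from the unrestricted normal law. If that draw misses $P$, the call stops and returns $X$.

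**Proposition 3.3** *Suppose $\nu$ is $\rho$-round with $1/(mL^2)\le\rho\le1$, and that $\tilde M^{-1}$ and $G=A\tilde M^{-1}A^T$ are known. On average over $X\sim\nu$:*

*(a) the total variation distance between $\nu$ and the law of the output given $X$ is negligible;*

*(b) the call takes $O^*(m^2/\rho)$ expected operations.*

Both quantities are nonnegative functions of $X$. The bounds therefore also hold, up to a factor 2, when they are integrated against any measure bounded by $2\nu$.

**Proof.** Consider first the exact moves. By (5), convexity and data processing, the relative entropy after the first move from $x$ is at most $2^{8L}E|x-X'|^2/2$, where $X'\sim\nu$. By (1), its average over $x\sim\nu$ is at most $2^{8L}\cdot2n$. Theorem 3.2 and Pinsker's inequality give (a) for the exact chain.

Next consider a draw at scale $8L$ from a stationary point. The divergence theorem and Lemma 2.1 give $|E\nabla V|\le2n/\rho$, and (1) gives $E|\nabla V-E\nabla V|^2\le n$. By (8), the expected distance from $x$ to the draw is at most $C2^{-4L}m/\rho$. This distance exceeds $2^{-2L}$ with negligible probability. By (3), $x$ is within $2^{-2L}$ of the boundary with negligible probability. This proves (a).

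For (b), return to the original coordinates. A normal vector with covariance $\tilde M^{-1}$ is obtained as $\tilde M^{-1}(R\zeta+A^T\tilde D^{1/2}\zeta')$. So the velocity and the centre require $O(1)$ matrix-vector products.

Between reflections, the complex vector
$$z=\big(x-c+\mathrm i\,\dot x/\sqrt\kappa\big)e^{\mathrm i\sqrt\kappa t},\qquad\kappa=2^l,$$
is constant, and $s_i(x)=s_i(c)+\operatorname{Re}\big((Az)_ie^{-\mathrm i\sqrt\kappa t}\big)$. Given $(Az)_i$, the next crossing of constraint $i$ is found in $O(1)$ operations.

A reflection in facet $j$ adds a multiple of $\tilde M^{-1}a_j$ to $z$, and the same multiple of column $j$ of $G$ to $Az$. The multiple is determined by $(Az)_j$, $G_{jj}$ and the time. We maintain $Az$, accumulate the multiples, and recover $x$ at the end by matrix-vector products. Each reflection costs $O(m)$.

Average (6) over $Y_l$ and apply Lemma 2.1. A move makes $O(n/\rho)$ reflections in expectation, which proves (b). ∎

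## 4 The Cooling Schedule

### 4.1 Penalty function

**Definition 4.1** *For $\alpha>0$ and positive scales $\sigma_1,\dots,\sigma_m$, put*
$$u_i=\frac{s_i(x)}{\sigma_i},\qquad W(x)=\frac\alpha{20}\sum_i(u_i-10)^2.$$
*The law on $P$ with density proportional to $e^{-q-W}$ is* balanced *if the errors $\eta_i=Eu_i-1$ all satisfy $|\eta_i|\le1/10$.*

Here $D_{ii}=\alpha/(10\sigma_i^2)$. Since $A\tilde M^{-1}A^T\preceq AM^{-1}A^T\preceq D^{-1}$, a balanced law is $0.9\sqrt{\alpha/10}$-round. For the same reason, (1) gives
$$\operatorname{Var}\sum_if_i(u_i)\le\frac{10}\alpha\sum_iEf_i'(u_i)^2.\tag{9}$$
For a balanced law, (3) gives $Eu_i^2\le2.42$ and $\operatorname{sd}(u_i)\le1.1$. Hence, for every $F$, the vector $\operatorname{Cov}(u,F)$ satisfies
$$|\operatorname{Cov}(u,F)|_2\le\sqrt{10/\alpha}\,\operatorname{sd}(F),\qquad|\operatorname{Cov}(u,F)|_\infty\le1.1\operatorname{sd}(F).\tag{10}$$

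### 4.2 Step size and balance

Put $\lambda=20L$, $\gamma=L^{-3}$ and $\Phi=\sum_i\cosh(\lambda\eta_i)$. If $\Phi\le2e^L$, the law is balanced. Call an estimate $\hat\eta$ *accurate* if $|\hat\eta-\eta|_\infty\le1/(500\lambda)$.

**Update.** Given $\alpha$, $\sigma$ and $\hat\eta$, set
$$b=\frac1{10\sqrt\alpha},\qquad\Delta=\min\Big(1,\frac b{100\sqrt m}\Big),\qquad g_i=\sinh(\lambda\hat\eta_i).$$
Let $\xi_i$ be $g_i/\tau$ clipped to $[-1,1]$, where $\tau$ is the least number $\ge1$ for which $|\xi|_2\le b$. It is found by sorting. Replace $\sigma_i$ by $\sigma_ie^{\gamma\xi_i}$, and $\alpha$ by $\alpha e^{-\gamma\Delta}$.

**Lemma 4.2** *Suppose $1/(mL^3)\le\alpha\le100L$, $\Phi\le e^L$, and $\hat\eta$ is accurate. Let $\nu$ and $\nu'$ be the laws before and after the update. Then:*

*(a) $\Phi\le e^L$ after the update;*

*(b) $d\nu/d\nu'\le2$ outside a set of $\nu$-measure at most $e^{-L}$.*

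**Proof.** Interpolate by $\sigma_ie^{t\gamma\xi_i}$ and $\alpha_t=\alpha e^{-t\gamma\Delta}$, for $0\le t\le1$. Expectations and the variables $u_i$ refer to time $t$. We argue on the initial interval on which $\Phi\le2e^L$. Put
$$X=\sum\xi_iu_i,\qquad Y=\tfrac1{10}\sum\xi_iu_i^2,\qquad Z=\tfrac1{20}\sum(u_i-10)^2.$$
Then $\dot W=\gamma\alpha_t(X-Y-\Delta Z)$. Differentiating $Eu_i$ gives $\dot\eta=\gamma(z-p)$, where
$$p_i=\xi_iEu_i+\alpha_t\operatorname{Cov}(u_i,X-Y),\qquad z_i=\alpha_t\Delta\operatorname{Cov}(u_i,Z).$$
Thus $p$ is the response to the correction, and $z$ is the drift caused by cooling. By (9),
$$\operatorname{Var}(X-Y)\le\frac{10|\xi|_2^2}{\alpha_t},\qquad\operatorname{Var}Y\le\frac{|\xi|_2^2}{\alpha_t},\qquad\operatorname{Var}Z\le\frac{10m}{\alpha_t}.$$

Since $\operatorname{Var}X-\operatorname{Cov}(X,Y)\ge-\frac14\operatorname{Var}Y$, we have
$$\xi\cdot p\ge(0.9-0.25)|\xi|_2^2\ge\tfrac12|\xi|_2^2.\tag{11}$$
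By (10), $|p_i-\xi_iEu_i|\le1.1\sqrt{10\alpha}\,b<0.4$. Hence
$$\xi_ip_i\ge\tfrac12\quad\text{whenever }|\xi_i|=1.\tag{12}$$
In the norm $\|y\|=\max(|y|_\infty,|y|_2/b)$, (10) also gives $\|p\|\le12$ and $\|z\|\le1/10$.

Write $g=\tau\xi+r$. The entry $r_i$ vanishes unless $|\xi_i|=1$, and $r_i\xi_i\ge0$. Put $\Theta=\tau b^2+|r|_1$. For every $y$,
$$\sum|g_iy_i|\le\Theta\|y\|.$$
Either $|\xi|_2=b$ or $\tau=1$. So (11) and (12) give
$$g\cdot p\ge\tfrac12\big(\tau|\xi|_2^2+|r|_1\big)\ge\tfrac12(\Theta-b^2).$$

Each $\eta_i$ moves by at most $13\gamma$, so $\lambda|\eta_i-\hat\eta_i|\le1/250$ throughout. Consequently $|\sinh(\lambda\eta_i)-g_i|\le(|g_i|+1)/125$. Combining these estimates,
$$\frac{\dot\Phi}{\lambda\gamma}\le-\frac{\Theta-b^2}2+\frac\Theta{10}+\frac{12.1}{125}(\Theta+m)\le-0.3\,\Theta+\frac{b^2}2+\frac m{10}.$$

If $\Phi\ge e^L$, then
$$\Theta\ge\min(1,b^2)\,|g|_\infty\ge\min(1,b^2)\,\frac{e^L}{3m}.$$
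Since $1/(10^4L)\le b^2\le mL^3$, this makes $\dot\Phi$ negative. Thus $\Phi$ never exceeds $e^L$ on $[0,1]$, proving (a).

For (b), let $F$ be the new penalty minus the old one. At any time $t$, it is a sum of quadratics in the $u_i$ with coefficients $O(\alpha\gamma(|\xi_i|+\Delta))$. So is $\dot W$. By (9), both have variance at most $C\alpha\gamma^2(b^2+m\Delta^2)\le C\gamma^2$. Hence
$$|E_\nu F-E_{\nu'}F|\le\int_0^1|\operatorname{Cov}(F,\dot W)|\,dt\le C\gamma^2.$$
By (4) with $p=L$, we have $\nu(|F-E_\nu F|>1/2)\le(CL^2\gamma)^L\le e^{-L}$. Outside this event, Jensen's inequality gives
$$\frac{d\nu}{d\nu'}=\frac{e^F}{E_{\nu'}e^F}\le e^{F-E_{\nu'}F}\le2.\qquad∎$$

### 4.3 Maintaining the inverse

**Lemma 4.3** *Let $J\le\sqrt m$. Suppose positive diagonal matrices $D_0,\dots,D_{J-1}$ arrive one at a time, and the logarithms of consecutive diagonals are at Euclidean distance at most $\sqrt m/J$.*

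*(a) As they arrive, we can produce matrices $\tilde D_j$ satisfying (7), together with explicit $\tilde M_j^{-1}$ and $G_j$, in $O^*(m^{5/2}+m^\omega)$ operations in all.*

*(b) Afterwards, given $J$ vectors for each $j$, we can multiply every vector by its own $\tilde M_j^{-1}$ in $O^*(m^\omega)$ operations in all.*

**Proof.** For $j\ge1$, let $2^v$ be the largest power of two dividing $j$. Say that $j$ has *order* $v$ and *parent* $j-2^v$. This tree has depth at most $L$, and the subtree of a node of order $v$ has at most $2^v$ nodes.

Put $\tilde D_0=e^{1/5}D_0$, and compute the matrices of the root directly. Obtain $\tilde D_j$ from the parent's matrix as follows. Reset entry $i$ to $e^{1/5}(D_j)_{ii}$ if $\log D_{ii}$ differs by more than $1/(5L)$ between $j$ and its parent; otherwise keep it. The accumulated logarithmic error is at most $1/5$, and $e^{2/5}<3/2$. So (7) holds.

Fix $v$ and put $K=J/2^v\in[1,\sqrt m]$. There are at most $K$ nodes of order $v$, and each resets at most $25L^2m/K^2$ entries. By the Woodbury identity, its inverse and its Gram matrix differ from the parent's by products of rank $O^*(m/K^2)$. Using square tiles of side $\lceil m/K^2\rceil$, we compute them in $O^*(m^2(m/K^2)^{\omega-2})$ operations. The total for order $v$ is $O^*(m^\omega K^{5-2\omega})$, which proves (a).

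For (b), keep the low-rank factors. Apply $\tilde M_0^{-1}$ to all $J^2\le m$ vectors. Then apply each node's correction to the vectors of its subtree, of which there are at most $2^vJ\le m/K$. This takes $O^*(K^3)$ products of tiles per node. The total for order $v$ is $O^*(K^4(m/K^2)^\omega)=O^*(m^\omega)$. ∎

### 4.4 The first and last distributions

**Lemma 4.4** *For $\alpha=100L$, in $O^*((m^{5/2}+m^\omega)\log\Gamma)$ operations we can find scales such that $\Phi\le2m$ and the normal law proportional to $e^{-q-W}$ on $\mathbf R^n$ gives $P$ probability at least $1-e^{-L}$.*

**Proof.** Let $\phi=-\sum\log s_i$. We use the short-step barrier method [26] for $f=tp+\phi$, where $p$ is a convex quadratic. Its Newton decrement is $\delta=|\nabla f|_{(\nabla^2f)^{-1}}$. We recall three facts.

- A Newton step reduces $\delta<1$ to at most $(\delta/(1-\delta))^2$.
- $|\nabla\phi|_{(\nabla^2\phi)^{-1}}\le\sqrt m$.
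- The unit ball of $\nabla^2\phi(x)$ around $x$ lies in $P$. Hence $|\nabla p|_{(\nabla^2\phi)^{-1}}$ is at most the oscillation of $p$ on $P$.

By the first two, we can change $t$ by a factor $1\pm1/(20\sqrt m)$ per Newton step while keeping $\delta\le1/10$ after each step.

Begin with $p=\sum s_i(x)/s_i(x_0)$ and $t=1$, for which $x_0$ is the minimizer. Decrease $t$ to $1/(100m\Gamma\alpha)$. By the third fact, replacing $p$ by $q$ now adds at most $1/100$ to $\delta$. Then increase $t$ to $1/(0.9\alpha)$, and take further Newton steps until $\delta\le e^{-L}$.

There are $O^*(\sqrt m\log\Gamma)$ steps. The Hessian is $t(\nabla^2p+A^TDA)$ with $D_{ii}=1/(ts_i^2)$, and $\log D$ moves by at most 1 per step. Apply Lemma 4.3(a) to runs of $\lfloor\sqrt m\rfloor$ steps. Each Newton system is then solved to relative error $e^{-L}$ by $O(L)$ preconditioned iterations of cost $O(m^2)$. This gives the time bound.

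Let $x_c$ be the final point, and put $\sigma_i=s_i(x_c)$. At $x_c$, the gradient of $q+W$ is $0.9\alpha\nabla f$, and its Hessian is at least $0.1\alpha\nabla^2f$. So the minimizer of $q+W$ on $\mathbf R^n$ satisfies $|u-\mathbf 1|_2\le9e^{-L}$.

Under the unrestricted normal law, each $u_i$ has variance at most $10/\alpha=1/(10L)$. The probability outside $P$ is therefore at most $me^{-4L}$. By Cauchy–Schwarz, conditioning on $P$ changes each mean by at most $e^{-L}$. Hence $\Phi\le2m$. ∎

**Lemma 4.5** *If $\nu$ is balanced and $\alpha\le1/(mL^3)$, then $\nu(W>1)\le5/L^3$ and $\nu_*(W>1)\le e^{-L}$.*

**Proof.** Let $w(t)$ be the mean of $W$ under the law on $P$ proportional to $e^{-q-(1-t)W}$, for $0\le t\le1$. Balance gives $w(0)\le5\alpha m\le5/L^3$, which proves the first claim.

These laws are log-concave and $W\ge0$, so (4) gives $w'=\operatorname{Var}W\le Cw^2$. Thus $w(1)\le10/L^3$. Now (4) with $p=L$ gives $\nu_*(W>1)\le(C/L)^L$. ∎

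## 5 Sampling and the Orthant Case

**Algorithm.**

- Find the scales of Lemma 4.4. This defines the penalty $W_0$ and the law $\nu_0$.
- At level $j$, draw $L^4+1$ samples of $\nu_j$. For $j=0$, use the unrestricted normal law. For $j>0$, use independent calls from $X_{j-1}$. Keep one sample as $X_j$, and average over the others to obtain $\hat\eta$.
- If $\alpha>1/(mL^3)$, make the update of Section 4.2 to obtain $W_{j+1}$ and $\nu_{j+1}$, and continue.
- Otherwise $j$ is the last level. Make up to $3L$ calls from $X_j$, accepting an output $x$ with probability $e^{W_j(x)-1}\mathbf 1[W_j(x)\le1]$. Return the first accepted point.

We divide the levels into *epochs*. For a power of two $a$, consider the levels with $a/2<\alpha\le a$, and put
$$J=\max\Big(1,\big\lfloor\sqrt{m\min(1,a)}\big\rfloor\Big).$$
There are $O((1+\sqrt{am})/\gamma)=O^*(J)$ such levels. Cut them into runs of at most $J$ levels; these are the epochs. There are $O^*(1)$ epochs altogether.

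Within an epoch, an update moves $\log D$ by at most
$$\gamma(\Delta\sqrt m+2|\xi|_2)\le3\gamma\min(\sqrt m,b)\le\sqrt m/J.$$
So Lemma 4.3 supplies the matrices for each epoch. Its balanced laws are $\rho$-round with $\rho=\min(1,\sqrt a/5)$. Since $a\ge1/(2mL^3)$,
$$\rho\ge1/(mL^2),\qquad1/\rho=O^*(\sqrt m/J).\tag{13}$$

**Theorem 5.1** *For the input described in Section 1, a point whose law is within total variation distance $\varepsilon$ of $\nu_*$ can be drawn in $O^*((m^{5/2}+m^\omega)\log\Gamma)$ expected operations.*

**Proof.** Compare the algorithm with an ideal run. In it, each sample is computed as above and then replaced, through a maximal coupling, by a point whose law given the entire past is exactly $\nu_j$. Thus $X_{j-1}$ is independent of the estimate that defines $\nu_j$. Given the schedule up to level $j$, it has law $\nu_{j-1}$.

Declare a failure if an estimate is inaccurate, if $X_{j-1}$ lies in the exceptional set of Lemma 4.2(b), if a replacement changes a sample, or if no point is accepted. Until the first failure the two runs agree, and all the laws are balanced by Lemmas 4.2 and 4.4.

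Each kind of failure has negligible probability. For estimates, use (3) and Bernstein's inequality. For exceptional sets and replacements, use Lemma 4.4, Lemma 4.2(b) and Proposition 3.3(a). By Lemma 4.5, each final trial is accepted with probability at least $1/3$. An accepted ideal point has law $\nu_*$ conditioned on $W_j\le1$, which is within $e^{-L}$ of $\nu_*$.

By Proposition 3.3(b) and (13), a call made before any failure costs $O^*(m^{5/2}/J)$ in expectation. An epoch contains $O^*(J)$ calls. Adding Lemmas 4.3 and 4.4, the expected work up to the first failure is at most some explicit $T=O^*((m^{5/2}+m^\omega)\log\Gamma)$.

Return $x_0$ if the work reaches $10T/\varepsilon$ or no point is accepted. The cutoff adds at most $\varepsilon/10$ to the error, and the expected work is at most $2T$. ∎

Now consider a normal vector with positive definite precision matrix $Q$, and a product of intervals that may be infinite. Translate the mean to 0 and rescale so that $Q\succeq I$. Let $\beta\ge\max(2,n)$ be a given upper bound on the eigenvalues of $Q$, the absolute values of the finite endpoints, and the reciprocals of the side lengths.

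**Corollary 5.2** *The normal vector conditioned on this region can be sampled to within total variation distance $\varepsilon$ in $O^*((n^{5/2}+n^\omega)\log\beta)$ expected operations.*

**Proof.** Put $q(x)=x^TQx/2$. The region contains a cube of side $1/\beta$ inside $[-2\beta,2\beta]^n$, so the integral of $e^{-q}$ over it is at least $e^{-3\beta^4}$. The integral outside $[-U,U]^n$ is at most $2n(2\pi)^{n/2}e^{-U^2/2}$.

For $U=10\beta^2/\varepsilon$, cutting the region down to this cube loses a fraction less than $\varepsilon/10$. The result is a box with $m=2n$. Take its centre as $x_0$, so that $\Gamma=(\beta/\varepsilon)^{O(1)}$. Factor $Q$ and apply Theorem 5.1 with error $\varepsilon/2$. ∎

## 6 From Sampling to Integration

Once the schedule and the points $X_j$ are known, further calls do not depend on one another. We run them together.

**Lemma 6.1** *Consider an epoch with parameter $J$, balanced laws $\nu_j$, and points $X_j\sim\nu_j$. Outside an event of negligible probability, $J$ calls from every $X_j$ can be carried out exactly. The expected work outside that event is $O^*(m^{(3+\omega)/2})$ in all.*

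**Proof.** Making the calls separately costs $O^*(Jm^{5/2})$, which suffices if $J\le m^{\omega/2-1}$. Otherwise put
$$k=m^{\omega/2}/J\in[1,m],\qquad h=\frac{\rho k}{2Lm}.$$
Run the calls in step, one move at a time. There are at most $J^2\le m$ of them.

Apart from diagonal matrices, they use products only with the fixed matrices $A,A^T,Q,R$ and with $\tilde M_j^{-1}$. By Lemma 4.3(b), one such product for every call costs $O^*(m^\omega)$ in all. This covers velocities, centres, final positions and moves of scale $8L$.

A billiard step lasts less than 3 units of time. Divide this time into blocks of length $h$. For each trajectory, measure slack $i$ in units of $|a_i|_{\tilde M_j^{-1}}$. At the start of a block, form the set
$$S=\{i:s_i\le Lh\}.$$
During the block, test only the constraints in $S$ and maintain $(Az)_i$ only for $i\in S$. As $G_j$ is stored explicitly, a reflection costs $O(|S|)$. At the end of the block, restore all of $Az$ by multiplying the accumulated reflection coefficients by $A\tilde M_j^{-1}A^T$, for all the trajectories together.

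At each fixed time, $\dot s_i$ is standard normal along the true stationary trajectory. Jensen's inequality gives
$$E\exp\Big(\frac Lh\int_{\text{block}}|\dot s_i|\,dt\Big)\le2e^{L^2/2}.$$
So slack $i$ travels more than $Lh$ in a given block with probability at most $2e^{-L^2/2}$. Outside an event of negligible probability, this never happens. Then no constraint outside $S$ is met, and the simulation is exact.

Moreover, every member of $S$ then has slack at most $\delta=2Lh=\rho k/m$ throughout the block. Thus $|S|\le N_\delta(x)$ at each reflection. By (6) and the second bound of Lemma 2.1, the reflections of one move cost $O(mk/\rho)$ in expectation.

There are $O^*(m/(\rho k))$ blocks. Each costs $O^*(m^\omega)$ for the joint product and for forming the sets $S$. By (13), the total is
$$O^*\Big(\frac m\rho\Big(J^2k+\frac{m^\omega}k\Big)\Big)=O^*\Big(\frac{m^{3/2}}J\cdot Jm^{\omega/2}\Big)=O^*\big(m^{(3+\omega)/2}\big).\qquad∎$$

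Let $\ell$ be the last level. Put $Z_j=\int_Pe^{-q-W_j}$ and $F_j=W_{j+1}-W_j$. We use the bridge identity [25]
$$\frac{Z_{j+1}}{Z_j}=\frac{E_{\nu_j}e^{-F_j/2}}{E_{\nu_{j+1}}e^{F_j/2}},\tag{14}$$
together with
$$\frac{Z_*\,\nu_*(W_\ell\le1)}{Z_\ell}=E_{\nu_\ell}\big[e^{W_\ell}\mathbf 1[W_\ell\le1]\big].\tag{15}$$

**Algorithm for the integral.**

- Run the algorithm of Section 5, keeping the schedule, the matrices and the points $X_j$. Let $N$ be the number of epochs.
- Compute $\hat Z_0=\int_{\mathbf R^n}e^{-q-W_0}$ from the formula for a Gaussian integral.
- Estimate each expectation in (14) and (15) by its own average of $\lceil10^4NJ/\varepsilon^2\rceil$ calls. Here $J$ is the parameter of the epoch of the law being sampled. Use Lemma 6.1 to make the calls.
- Return $\hat Z_0$ times the estimates of (14), for all $j<\ell$, and of (15).

**Theorem 6.2** *For the input described in Section 1, a number in $[(1-\varepsilon)Z_*,(1+\varepsilon)Z_*]$ can be found with probability at least $3/4$ in*
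$$O^*\big((m^{5/2}+m^\omega)\log\Gamma+m^{(3+\omega)/2}/\varepsilon^2\big)$$
*operations.*

**Proof.** Extend the ideal run of Theorem 5.1 to the new calls, and condition on a schedule produced by accurate estimates. The points $X_j$ have laws $\nu_j$, and the new samples are exact and independent. Both $\hat Z_0/Z_0$ and $\nu_*(W_\ell\le1)$ differ negligibly from 1.

For either random variable in (14), the second moment divided by the squared mean equals $(\int\sqrt{d\nu_j\,d\nu_{j+1}})^{-2}$. By Lemma 4.2(b), the integral is at least $(1-e^{-L})/\sqrt2$, so this ratio is at most 3. The variable in (15) lies in $[0,e]$ and has mean at least $1-5/L^3$. Its ratio is also at most 3.

An epoch has at most $J$ levels. Hence the product of the numerators, including (15), has relative variance at most $\exp(2\varepsilon^2/10^4)-1$. The same holds for the product of the denominators. By Chebyshev's inequality, both are within relative error $\varepsilon/4$ of their means with probability at least $0.99$. Their quotient then gives the required accuracy.

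Each epoch uses Lemma 6.1 $O^*(1/\varepsilon^2)$ times. The expected work outside the negligible failure events is therefore within the stated bound. Stopping at a sufficiently large constant multiple of that bound loses probability at most $1/10$. ∎

Taking $q=0$ gives the volume of $P$. The reduction in Corollary 5.2, and one determinant for the normalizing constant, give the result of the title.

**Corollary 6.3** *With $\beta$ as in Corollary 5.2, the probability that a nondegenerate normal vector in $\mathbf R^n$ lies in a given orthant, shifted orthant or box can be estimated to relative error $\varepsilon$, with probability at least $3/4$, in $O^*(n^{2.5}\log\beta+n^{2.686}/\varepsilon^2)$ operations.*

## 7 Open Problems

The volume of a parallelepiped is a determinant, so $m^\omega$ is the natural target for both problems. Our bounds would stop at $m^{5/2}$ even if $\omega$ were 2.

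We have made no attempt to exploit $m\gg n$. When $m$ is a large enough power of $n$, the earlier algorithms are faster. Weighting the constraints as in [17] may improve the dependence on $m$.

We have counted real operations, and have not analysed the precision they need or optimized the logarithmic factors. It would be useful to do both.

Finally, the tracking argument of Lemma 4.2 depends on $q$ only through its convexity. An equally cheap sampler for other convex $q$ could extend the method to further log-concave densities.
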